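\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fb}{\breve f}
\newcommand{\rn}{\hat r_n}
\newcommand{\Opt}{\mathrm{Opt}^*}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Noise-Matched Refitting: Full-Sample Evaluation of\\ Black-Box Predictors from Small Refits}
\author{Claude}
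\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the excess risk of a least-squares predictor trained on $n$ points by rerunning its training algorithm, as a black box, on $m\ll n$ points. The existing guarantee for this problem measures complexity at the subsample size $m$, assumes Fourier decay, and contains an unobservable pilot error. We show that small refits can certify the risk at the rate of the full sample. Our procedure refits the predictor's own values, perturbed by Gaussian noise of variance proportional to $m/n$, and scores each refit on all $n$ points. With $O(\log(1/\delta))$ refits it returns a computable confidence bound that is valid for every function class. A random-design version needs boundedness and unlabeled or simulated covariates.

For linear, kernel and Fourier classes, the bound has the full-sample rate with no logarithmic loss once $m$ exceeds the effective dimension by a logarithmic factor. For arbitrary bounded classes with entropy $\gamma^{-p}$, an adaptive variant reaches the rate $n^{-2/(2+p)}$, up to logarithms and the true optimism, with $O(\log n)$ refits of size $n^{p/(2+p)}$. We prove that this exponent of the refit size is optimal, and that for general classes adaptive resampling and off-sample evaluation are both necessary.
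\end{abstract}

\section{Introduction}
Suppose that a predictor $\fb$ has been fitted by least squares to all $n$ available observations, and that training is too expensive to repeat. We would like a confidence bound on its squared distance $\cE(\fb)$ from the regression function $f^*$. No labeled data are left for validation, and we can learn about the model class only by running the training algorithm on small inputs.

\citet{HS26} posed this problem with a budget of $K$ rounds of refitting at size $m=n^\beta$. They assume covariates in $[0,1]^d$ with density between $\underline w$ and $\bar w$, noise bounded by $\tau$, and Fourier decay of order $v>d/2$ throughout the class. Their main theorem has the form
\begin{equation}\label{eq:source}
\cE(\fb)\le \frac{4\bar w}{\underline w}\Big(\text{average wild optimism}+V_{2r}+R(\delta)\Big)+C\,\frac{\bar w}{\underline w}\,\frac{\log n\,\log\log n\,\log(1/\delta)}{n^{1-d/(2v)}} .
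\end{equation}
Here $r$ must exceed the unknown in-sample error, and the noise scale of each refit must be tuned to $r$. The pilot error $V_{2r}$ depends on $f^*$, and $R(\delta)\ge 32r\tau\sqrt{\log(K/\delta)/K}$.

The wild optimism in \eqref{eq:source} is that of a problem with $m$ observations, so the savings in computation cost statistical accuracy. For example, on a $p$-dimensional linear class it has order at least $\tau r\sqrt{p/m}$, which is $\sqrt{n/m}$ times the true risk $r^2\asymp\tau^2p/n$. In addition, $R(\delta)$ falls to the level $r^2$ only after about $\tau^2/r^2$ rounds. We show that both losses can be avoided.

\paragraph{Our Contributions.}
\begin{enumerate}
\item \emph{A computable two-sided bound for every class.} Theorem~\ref{thm:fixed} bounds the fixed-design risk with $O(\log(1/\delta))$ refits at one explicit noise scale. It has no pilot error, radius or $K^{-1/2}$ term. The bound exceeds a constant multiple of the true optimism only by the observed refit error and a term of order $1/n$. For convex classes, Theorem~\ref{thm:convex} gives a version that is asymptotically exact in Gaussian linear models.
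\item \emph{Random design.} Theorem~\ref{thm:random} replaces \eqref{eq:source} for bounded predictors. It needs no Fourier decay and no lower bound on the density, and it does not involve the dimension.
\item \emph{Full-sample rates.} Theorem~\ref{thm:rate} shows that refits slightly larger than the effective dimension suffice. In the setting of \eqref{eq:source} with $v>d$ and $\beta>d/(2v)$, our entire bound is $O(n^{-(1-d/(2v))})$, which is smaller than the last term of \eqref{eq:source} alone.
\item \emph{The optimal refit size.} Theorem~\ref{thm:adaptive} treats arbitrary bounded classes by adaptive resampling, and Theorem~\ref{thm:lower} gives lower bounds for all valid procedures. Under entropy $\gamma^{-p}$ they identify $\beta=p/(2+p)$ as the threshold for the full-sample rate.
\end{enumerate}
To our knowledge, these are the first black-box excess risk bounds that attain the full-sample rate from refits of sublinear size.

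\subsection{Literature Review}
Data-dependent excess risk bounds are classically built from local Rademacher complexities \citep{BBM05,Kol06}. \citet{Wai25} introduced wild refitting, which computes such a complexity by one call to the training algorithm, and \citet{HS25a,HS25b} extended it to other losses. These works treat fixed design and refit on all $n$ points. The problem studied here, and the alternation of subsampling with refitting, are due to \citet{HS26}.

Using a small resample to imitate a sample of size $n$ is a familiar idea in the bootstrap literature \citep{BGZ97,KTSJ14,GSG23}, where the guarantees are asymptotic. Our proof instead uses a PAC-Bayesian change of measure \citep{McA99} with a prior that depends on the unknown distribution, as in \citet{Cat07}. The new step is to choose the refit noise so that the divergence is a small multiple of the risk being bounded.

\citet{HJTW21} and \citet{BZG26} transfer generalization bounds from a simpler surrogate to a given model, and the latter measure the disagreement on unlabeled data. Our random-design argument ends with a transfer of this kind. The adaptive procedure uses median boosting \citep{Keg03,HKS19}, reweighting in the manner of \citet{Cla95}, and the counting argument of \citet{LW86}. That real-valued classes can be compressed by boosting is due to \citet{HKS19}; we apply it to certification. Our lower bounds use a black-box model like that of \citet{KB23} and \citet{LB24}, who study tests of stability and of algorithm performance.

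\paragraph{Paper Structure.}
Sections~\ref{sec:model} and~\ref{sec:alg} give the model and the algorithm. Sections~\ref{sec:fixed} and~\ref{sec:random} treat fixed and random design. Section~\ref{sec:rates} derives rates, and Section~\ref{sec:general} covers arbitrary classes and lower bounds. Appendix~\ref{app:tools} lists the tools we use, and the other appendices contain the proofs.

\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$. We identify a function with its vector of values on the design and write $\ip{f}{g}_\cD=\frac1n\sum_i f(x_i)g(x_i)$, with norm $\|\cdot\|_\cD$. The norm $\|\cdot\|_\cS$ averages over a subsample $\cS$, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. The symbol $\lesssim$ hides an absolute constant unless stated otherwise. All maps are assumed measurable.

\section{Model Setup: Least Squares with a Refitting Budget}\label{sec:model}
The data are $\cD=\{(x_i,y_i)\}_{i=1}^n$ with $y_i=f^*(x_i)+w_i$, and the covariates lie in an arbitrary space $\Omega$. The training loss is $L(f)=\|y-f\|_\cD^2$, and the trained predictor is $\fb=\Alg(\cD)$.

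\begin{assumption}\label{ass:noise}
For a known $\tau>0$ and all $c\in\RR^n$, we have $\EE[\exp(\sum_i c_iw_i)\mid x_1,\dots,x_n]\le\exp(\tau^2\|c\|_2^2/2)$.
\end{assumption}
This holds for independent centered noises in $[-\tau,\tau]$, which may be asymmetric and heteroscedastic.

\begin{assumption}\label{ass:fit}
$L(\fb)\le L(f^*)$.
\end{assumption}
This holds when $\Alg$ is an empirical risk minimizer (ERM) over any class $\cF$ containing $f^*$.

\begin{assumption}\label{ass:budget}
During evaluation, $\Alg$ may be called on at most $m\le n/2$ points at a time. Each output depends only on the input of that call and on a fresh random seed.
\end{assumption}
These three assumptions are in force throughout. Our random-design bounds also use the following one.

\begin{assumption}\label{ass:random}
The $x_i$ are i.i.d.\ with law $\nu$. The function $f^*$ and all outputs of $\Alg$ take values in $[-\tau,\tau]$.
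\end{assumption}
One constant serves for both the noise and the functions because $\tau$ may be enlarged. Refits can be bounded by clipping.

The fixed-design and random-design excess risks are
\[
\cE_\cD(\fb)=\rn^2=\|\fb-f^*\|_\cD^2,\qquad \cE(\fb)=\|\fb-f^*\|_\nu^2 .
\]
Like earlier work on wild refitting, we control $\cE_\cD(\fb)$ through the \emph{true optimism}
\begin{equation}\label{eq:opt}
\Opt=2\ip{w}{\fb-f^*}_\cD=\rn^2+G,\qquad G=L(f^*)-L(\fb)\ge0 .
\end{equation}

\section{Algorithm: Resampling and Noise-Matched Refitting}\label{sec:alg}
A sample of size $m$ with noise variance $\tau^2m/n$ separates two regression functions about as well as a sample of size $n$ with noise variance $\tau^2$. We therefore generate a small sample from $\fb$ at a constant multiple of this reduced variance, and ask how well the black box recovers $\fb$ from it.

A refit $g$ is scored on the whole dataset by
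\[
a(g)=\|g-\fb\|_\cD^2,\qquad b(g)=L(g)-L(\fb),\qquad W(g)=a(g)+2b(g).
\]
For a confidence level $\delta\in(0,1)$, put $\ell=\log(48/\delta)$.

\begin{algorithm}[h]
\caption{Noise-Matched Refitting}\label{alg:main}
\begin{algorithmic}[1]
\Require $\Alg$, $\cD$, $\fb$, $\tau$, $m$, $\delta$.
\State Set $\rho=8\tau\sqrt{m/n}$. Let $K$ be the least odd integer with $K\ge8\log(1/\delta)$.
\For{$k=1,\dots,K$, independently}
\State Draw a uniform $m$-subset $\cS_k\subset[n]$ and i.i.d.\ $z_i^k\sim N(0,1)$ for $i\in\cS_k$.
\State Compute $g_k=\Alg\big(\{(x_i,\fb(x_i)+\rho z_i^k)\}_{i\in\cS_k}\big)$.
\EndFor
\State Output $U_\cD=4\operatorname{median}_k W(g_k)+32\tau^2\ell/n$.
\end{algorithmic}
\end{algorithm}

\paragraph{Practicality.}
The cost is $K$ trainings at size $m$ and $K$ prediction passes over the data. Nothing is tuned. Theorems~\ref{thm:fixed} and~\ref{thm:random} do not require the refits to minimize anything, so line~4 may use stochastic gradient descent or a different model. By Assumption~\ref{ass:budget}, it may not be warm-started at $\fb$.

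\section{Bounding the Empirical Excess Risk $\cE_\cD(\fb)$}\label{sec:fixed}
\paragraph{Roadmap.}
Subsection~\ref{sub:prelim} shows that any function which is not too dependent on the data yields a certificate for $\fb$. Subsection~\ref{sub:main} shows that most refits are such functions. Subsection~\ref{sub:convex} sharpens the constant for convex classes.

\subsection{Notational Preliminaries}\label{sub:prelim}
For a function $g$, write $h=g-f^*$ and define
\[
\psi_\pm(g)=\frac n{\tau^2}\Big(\pm\frac12\ip wh_\cD-\frac18\|h\|_\cD^2\Big),\qquad
\psi_0(g)=\frac n{16\tau^2}\big(\|h\|_\nu^2-4\|h\|_\cD^2\big).
\]
For fixed-design statements let $\psi=\max\{\psi_+,\psi_-\}$. For random-design statements, made under Assumption~\ref{ass:random}, let $\psi=\max\{\psi_+,\psi_-,\psi_0\}$.

\begin{lemma}\label{lem:det}
If $\psi(g)\le\Lambda$, then
\begin{align}
\Opt&\le 2W(g)+16\tau^2\Lambda/n,\label{eq:d1}\\
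W(g)&\le 6\Opt+7a(g)+8\tau^2\Lambda/n.\label{eq:d2}
\end{align}
In random design we also have
\begin{equation}\label{eq:d3}
\|g-f^*\|_\nu^2\le 4W(g)+48\tau^2\Lambda/n .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:ref}
Fix $I\subset[n]$. Let $g$ be determined by $(x_i)_{i\in I}$ and by randomness independent of the data. In random design, suppose also that $|I|\le n/2$ and $|g|\le\tau$. Then $\EE e^{\psi(g)}\le3$.
\end{lemma}

\subsection{A Two-Sided Bound on the True Optimism}\label{sub:main}
The refits depend on the responses through $\fb$, so Lemma~\ref{lem:ref} does not apply to them. The next lemma shows that this dependence costs only a small multiple of $\rn^2$.

\begin{lemma}\label{lem:change}
With probability at least $1-2\delta$, more than half of the rounds of Algorithm~\ref{alg:main} satisfy
\[
\frac{\tau^2}{n}\psi(g_k)\le\frac{\tau^2\ell}{n}+\frac{\rn^2}{32}.
\]
\end{lemma}

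\begin{theorem}\label{thm:fixed}
For every refit size $m$, with probability at least $1-2\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
\cE_\cD(\fb)\le\Opt\le U_\cD\le 25\,\Opt+28\max_{k\le K}\|g_k-\fb\|_\cD^2+\frac{64\tau^2\ell}{n}.
\]
\end{theorem}

\paragraph{Proof Sketch of Theorem~\ref{thm:fixed}.}
Compare one round with an imaginary round whose pseudo-responses are centered at $f^*$. Lemma~\ref{lem:ref} applies to the imaginary refit. Given the data, the Kullback--Leibler divergence between the two rounds is exactly
\[
\frac{m\rn^2}{2\rho^2}=\frac{n\rn^2}{128\tau^2}.
\]
A change of measure then gives Lemma~\ref{lem:change}. Substituting it in \eqref{eq:d1} puts $\rn^2/2\le\Opt/2$ on the right, and this term can be moved to the left. Appendix~\ref{app:fixed} has the details.

\paragraph{Theorem~\ref{thm:fixed} Explanation.}
The divergence involves only the single function $\fb-f^*$, averaged over the subsample. We never compare $\|\cdot\|_{\cS_k}$ with $\|\cdot\|_\cD$ uniformly over a class, which is where \citet{HS26} use Fourier decay and the density bounds.

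The last inequality of the theorem reduces tightness to the refit error. This is the error of $\Alg$ on $m$ points with noise variance $64\tau^2m/n$. Its variance part scales as $\rho^2/m=64\tau^2/n$, which does not depend on $m$.

If training is inexact and only $L(\fb)\le L(f^*)+\eta$ holds, the same proof gives $\cE_\cD(\fb)\le U_\cD+8\eta$.

\subsection{Practical Refinement: Leading Constant One for Convex Classes}\label{sub:convex}
The constants above are conservative. They can be removed by refitting once on each block of a partition.

\begin{theorem}\label{thm:convex}
Let $\fb$ be an ERM over a convex class containing $f^*$. Fix $\lambda\in(0,1)$ and a partition of $[n]$ into $K$ blocks $\cS_k$ of size $m$. Compute $g_k$ as in line~4 of Algorithm~\ref{alg:main}, with $\rho^2=\tau^2(K+1)/(\lambda K^2)$. Let $\bar g=\frac1K\sum_kg_k$ and
\[
T=\frac1{1-\lambda}\Big(\frac1K\sum_kb(g_k)+\frac{4\tau^2\log(1/\delta)}{\lambda n}\Big)-\frac1K\sum_k\|g_k-\bar g\|_\cD^2 .
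\]
\begin{enumerate}
\item[(a)] With probability at least $1-2\delta$,
\[
\cE_\cD(\fb)\le U_{\rm cvx}:=\big(\|\bar g-\fb\|_\cD+\sqrt{\max\{T,0\}}\big)^2 .
\]
\item[(b)] Let $\Alg$ be least squares over a space of dimension $p$ on a fixed design, with i.i.d.\ $N(0,\tau^2)$ noise. Suppose that $\|f\|_{\cS_k}=(1+o(1))\|f\|_\cD$ uniformly over $k$ and over $f$ in this space. If $\delta$ is fixed, $\lambda\to0$ and $\lambda\min\{K,p\}\to\infty$, then $U_{\rm cvx}/\cE_\cD(\fb)\to1$ in probability.
\end{enumerate}
\end{theorem}

\section{Statistical Guarantee on the Excess Risk $\cE(\fb)$}\label{sec:random}
To control $\fb$ away from the design, we evaluate it there. Let $\mu$ be a probability measure with $\nu\le\bar w\mu$ for a known $\bar w$. Let $\cP$ consist of $n'$ independent draws from $\mu$, which we call \emph{probe points}. They carry no labels.

In the setting of \eqref{eq:source}, $\mu$ is uniform on $[0,1]^d$. The probe points are then simulated, and no additional data are needed. If unlabeled covariates are available, one can take $\mu=\nu$ and $\bar w=1$, whatever $\nu$ is.

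\begin{theorem}\label{thm:random}
Under Assumption~\ref{ass:random}, with probability at least $1-3\delta$,
\[
\cE(\fb)\le U:=5U_\cD+4\bar w\max_{k\le K}\|g_k-\fb\|_\cP^2+\frac{32\tau^2\ell}{n}+\frac{16\bar w\tau^2\log(K/\delta)}{n'} .
\]
Moreover, with probability at least $1-\delta$,
\begin{equation}\label{eq:probe}
\|g_k-\fb\|_\cP^2\le2\|g_k-\fb\|_\mu^2+4\tau^2\log(K/\delta)/n'\qquad\text{for all }k.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:counter}
The bound \eqref{eq:source} uses no probe points, but as stated it fails for some ERMs. Take $d=1$, $v\in(1/2,1)$ and uniform covariates. Let $\cF$ be the continuous functions whose Fourier coefficients are at most $|j|^{-v}$ in modulus for $j\ne0$. A triangular pulse of height $c$ and half-width $\epsilon$ has coefficients at most $|c|\epsilon^{1-v}|j|^{-v}$. An ERM may therefore return the constant $1$ plus very narrow pulses that interpolate the labels.

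Let $f^*$ and the pilot be zero, let the noise be $\pm\tau$, and take $r=\rn=\tau$. The pilot error vanishes, the prescribed refit radius is $6\tau+o(1)$, and each of the two wild optimisms has modulus $6\tau^2+o(1)$. As $n,K\to\infty$, the right side of \eqref{eq:source} is at most $48\tau^2+o(1)$, while $\cE(\fb)\to1$. This is a contradiction for $\tau=0.1$. The step that fails bounds the empirical norm of a Fourier tail by its $L^2$ norm. We use no result of that paper.
\end{remark}

\section{Full-Sample Rates with Multivariate Covariates}\label{sec:rates}
We now bound the size of the certificates. The next condition is used only in this analysis, and the algorithm does not need to know it.

\begin{assumption}\label{ass:feature}
There is a map $\Phi$ from $\Omega$ to a separable real Hilbert space with $\sup_x\|\Phi(x)\|^2\le N$, and a number $r\ge0$, with the following property. Every $h\in\cF-\cF$ can be written pointwise as $h=\ip{\theta_h}{\Phi}$ with $\|\theta_h\|^2\le\|h\|_\nu^2+r^2$.
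\end{assumption}

Here $N$ is an effective dimension and $r^2$ is an approximation error. A linear class with leverage at most $N$ satisfies the condition with $r=0$. So does any subset of a kernel ball of radius $B$, with $r^2=4\alpha B^2$ for any $\alpha>0$: take $\Phi=(C+\alpha I)^{-1/2}\varphi$, where $\varphi$ is the bounded kernel feature map and $C$ is its second-moment operator.

\begin{theorem}\label{thm:rate}
Let the covariates be i.i.d.\ with law $\nu$. Let $\Alg$ be an ERM over a class $\cF\ni f^*$ satisfying Assumption~\ref{ass:feature}. If $m\ge288N\log(8n^2K/\delta)$, then with probability at least $1-4\delta$,
\[
U_\cD+\max_{k\le K}\|g_k-\fb\|_\nu^2\lesssim r^2+\frac{\tau^2(N+\ell)}{n},
\qquad \cE(\fb)\le2U_\cD+\frac{r^2}2 .
\]
\end{theorem}
The rate does not involve $m$. The second inequality shows that when $r$ is known, neither boundedness nor probe points are needed.

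We specialize to the setting of \eqref{eq:source}. Write $\hat f(j)$ for the Fourier coefficient of $f$ at $j\in\mathbb Z^d$.

\begin{corollary}\label{cor:fourier}
Let $\Omega=[0,1]^d$, let $\nu$ have density in $[\underline w,\bar w]$ with $\underline w>0$, and let Assumption~\ref{ass:random} hold. Let $\Alg$ be an ERM over $\cF\ni f^*$, where $|\hat f(j)|\le M_v|j|^{-v}$ for all $f\in\cF$ and $j\ne0$. Take $m=\lfloor n^\beta\rfloor$ with $d/(2v)<\beta<1$, and $n'=n$ uniform probe points. For large $n$, each statement below holds with probability $1-O(\delta)$, with constants depending on $d,v,M_v,\underline w,\bar w,\tau,\delta$.
\begin{enumerate}
\item[(a)] If $v>d$ and the members of $\cF$ are continuous, then
\[
\cE(\fb)\le U\lesssim n^{-(1-d/(2v))} .
\]
\item[(b)] For any $v>d/2$, replace $\Alg$ in line~4 by trigonometric least squares of degree $\lceil n^{1/(2v)}\rceil$, clipped to $[-\tau,\tau]$. Then
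\[
\cE(\fb)\le U\lesssim\cE(\fb)+\Opt+n^{-(1-d/(2v))} .
\]
\end{enumerate}
\end{corollary}

In the rough regime an ERM can be inconsistent, as Remark~\ref{rem:counter} shows, so a rate alone is not possible in (b). The fixed-design theorem of \citet{HS26} asserts that the bracket in \eqref{eq:source} is at least $\Opt$. Whenever that inequality and \eqref{eq:source} both hold, the bound in (b) is thus at most a constant multiple of theirs.

\section{Evaluating Black-Box Predictors over Arbitrary Classes}\label{sec:general}
For a general class, a uniform subsample can miss a small region that matters. We repair this by resampling where earlier refits were inaccurate, and then show that such a repair is necessary. In this section $\tau=1$, and $\fb$ and all refits take values in $[-1,1]$.

\subsection{Adaptive Resampling}

\begin{algorithm}[h]
\caption{Adaptive Resampling and Refitting}\label{alg:adaptive}
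\begin{algorithmic}[1]
\Require $\Alg$, $\cD$, $\fb$, $m$, $\delta$, an odd integer $K$, and $\epsilon\in(0,1/4)$.
\State Round $\fb(x_i)$ to the nearest multiple $t_i$ of $1/(2n)$. Set $u_i=1$ for all $i$.
\For{$k=1,\dots,K$}
\State Draw $m$ indices i.i.d.\ from $q_k=u/\sum_iu_i$. Fit $g_k$ by $\Alg$ on their pairs $(x_i,t_i)$.
\State Put $e_i=|g_k(x_i)-\fb(x_i)|$ and $\gamma_k=\min\{c\ge0:q_k\{i:e_i>c\}\le\epsilon\}$.
\State Multiply $u_i$ by $1/\epsilon$ for every $i$ with $e_i>\gamma_k$.
\EndFor
\State Let $g$ be the pointwise median of $g_1,\dots,g_K$, and let $\Lambda=Km\log(5n^2)+\log(3/\delta)$.
\State Output $g$ and $U_{\rm ad}=2W(g)+16\Lambda/n$.
\end{algorithmic}
\end{algorithm}

Let $H(\gamma)$ be the logarithm of the $\gamma$-covering number of $\cF$ in the norm $\max_{i\le n}|f(x_i)|$.

\begin{theorem}\label{thm:adaptive}
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, we have $\cE_\cD(\fb)\le\Opt\le U_{\rm ad}$. Under Assumption~\ref{ass:random} and $Km\le n/2$, the same event can be taken to include
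\begin{equation}\label{eq:interval}
\Big|\sqrt{\cE(\fb)}-\|g-\fb\|_\nu\Big|^2\le 2U_{\rm ad}+16\Lambda/n .
\end{equation}
\item[(b)] Let $\Alg$ be an ERM over $\cF$. Let $\gamma\ge n^{-1/2}$, which may depend on the covariates, satisfy $H(\gamma)+\log(K/\delta)\le\epsilon m$. Then with probability at least $1-2\delta$,
\[
U_{\rm ad}\le12\,\Opt+126\gamma^2+56(4\epsilon)^{K/2}+32\Lambda/n .
\]
\end{enumerate}
\end{theorem}

The distance $\|g-\fb\|_\nu$ in \eqref{eq:interval} is bounded from probe points as in Section~\ref{sec:random}.

For examples, fix $\delta$, take $\epsilon=1/16$, and let $K$ be the least odd integer above $\log_2n$. A class of pseudo-dimension $V$ has $H(n^{-1/2})\lesssim V\log n$ \citep[Theorem 12.2]{AB99}. Refits of size $m\asymp V\log n$ then give $U_{\rm ad}\lesssim\Opt+V(\log n)^3/n$. This covers bounded ReLU networks on any design.

If instead $H(\gamma)\le\gamma^{-p}$ for all $\gamma>0$, refits of size $m\asymp\min\{n^\beta,n^{p/(2+p)}\}$ give
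\begin{equation}\label{eq:entropy}
U_{\rm ad}\lesssim\Opt+n^{-2\beta/p}+n^{-2/(2+p)}(\log n)^2,
\end{equation}
with a constant depending on $p,\beta,\delta$. The last term is the usual rate for this entropy at sample size $n$, up to logarithms.

\subsection{Lower Bounds}
An \emph{evaluation procedure} sees $\cD$ and $\fb$, makes at most $K$ calls to $\Alg$ on at most $m$ points each, and outputs a number $\widetilde U$. It may be randomized, and it may choose covariates and real labels adaptively.

Call the procedure \emph{valid} if $\PP(\widetilde U\ge\cE_\cD(\fb))\ge1-\delta$ for every finite class $\cF$ of $[-1,1]$-valued functions, every $f^*\in\cF$, every ERM over $\cF$, and all independent centered noises in $[-1,1]$. Call an instance \emph{exact} if it has no noise and $\fb=f^*$. On an exact instance both excess risks and $\Opt$ are zero.

\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1]$, let $s\in[m]$, and put $q=s/(2em)$. In (a)--(c), take $\Omega=[n]$ and $x_i=i$, and fix a valid procedure.
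\begin{enumerate}
\item[(a)] \emph{Refit size.} Whatever $K$ is, there is an exact instance with $\cF\subset\{0,\pm\gamma\}^n$ and $|\cF|\le1+(2n+1)^m$ on which $\PP(\widetilde U\ge\gamma^2)\ge1-\delta$.
\item[(b)] \emph{Nonadaptive resampling.} If the covariates of all calls are chosen before the first call, there is an exact instance with $|\cF|\le1+(2n+1)^s$ on which
\[
\PP(\widetilde U\ge\gamma^2q/2)\ge1-\delta-K2^{-s}-e^{-nq/8}.
\]
\item[(c)] \emph{Number of refits.} In general there is an exact instance with $|\cF|\le1+K(2n+1)^s$ on which
\[
\PP(\widetilde U\ge\gamma^2q^K/2)\ge1-\delta-K2^{-s}-e^{-nq^K/8}.
\]
\item[(d)] \emph{Off-sample evaluation.} Let $\nu$ be uniform on $[M]$ with $M=\lceil4n/q\rceil$. Suppose that a procedure is valid with $\cE(\fb)$ in place of $\cE_\cD(\fb)$, and evaluates $\fb$ only at the training covariates. Then there is an exact instance with $|\cF|\le(M+1)^s$ on which
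\[
\PP(\widetilde U\ge\gamma^2q/4)\ge1-\delta-K2^{-s}-e^{-n/2}.
\]
\end{enumerate}
\end{theorem}

In (a), choose $\gamma^{-p}=\log(1+(2n+1)^m)$. The class has entropy zero at scales above $\gamma$, so $H(\gamma')\le(\gamma')^{-p}$ at every scale. Yet every valid bound has order at least $(m\log n)^{-2/p}$. The middle term of \eqref{eq:entropy} is therefore optimal up to a logarithmic factor. For $\beta<p/(2+p)$, no number of refits recovers the full-sample rate.

Parts (b) and (d) concern classes with $\log|\cF|\lesssim s\log n$. Unless $K$ is exponential in $s$, a valid procedure cannot improve on the subsample rate $s/m$ if it resamples uniformly, whatever pseudo-responses it uses. The same holds in random design if it never evaluates $\fb$ off the sample. By contrast, Theorem~\ref{thm:adaptive} reaches $s/n$ up to logarithms once $m\ge Cs\log n$.

Finally, let $s$ be a power of $n$ and let $m/s$ be polylogarithmic. Part (c) shows that a polynomially small bound then requires $K\gtrsim\log n/\log\log n$. Algorithm~\ref{alg:adaptive} uses $O(\log n)$ refits.

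\section{Discussion}
Small refits can evaluate a predictor at the accuracy of its full training sample. The size they need is set by the effective dimension of the problem, and the noise scale is given by a formula.

Several limitations remain. Our bounds scale with the known constant $\tau$ and do not adapt to a smaller true noise level. In general they are tight relative to $\Opt$, which can exceed the risk. Theorem~\ref{thm:adaptive} loses logarithmic factors, and its exponent $K/2$ differs from the exponent $K$ in Theorem~\ref{thm:lower}(c). The lower bounds in (b) and (c) use the requirement of validity under heteroscedastic noise. Our results are theoretical, and we report no experiments.

\appendix
\section{Mathematical Tools}\label{app:tools}

\begin{lemma}\label{lem:elem}
\begin{enumerate}
\item[(a)] For probability measures $P,Q$ and an event $A$, we have $Q(A)\log(1/P(A))\le\KL(Q\|P)+\log2$.
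\item[(b)] If $X\in[0,1]$, then $\EE e^{\EE X/2-X}\le1$ and $\EE e^{X-2\EE X}\le1$.
\item[(c)] If $X\sim\mathrm{Bin}(k,q)$, then $\PP(X\ge s)\le(ekq/s)^s$ for integers $s\ge1$, and $\PP(X\le kq/2)\le e^{-kq/8}$.
\end{enumerate}
\end{lemma}
Part (a) is the data-processing inequality for the indicator of $A$. Part (b) follows from $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. Part (c) consists of the usual Chernoff bounds.

\begin{lemma}[{\citealp[Lemma 1 and the remark after it]{Oli10}}]\label{lem:oli}
Let $Y_1,\dots,Y_k$ be i.i.d.\ in a separable Hilbert space, with $\|Y_1\|^2\le N$ and $\|\EE\,Y_1\otimes Y_1\|_{op}\le1$. For $t\ge0$,
\[
\PP\Big(\Big\|\frac1k\sum_iY_i\otimes Y_i-\EE\,Y_1\otimes Y_1\Big\|_{op}\ge t\Big)\le4k^2\exp\Big(-\frac{kt^2}{16N+8Nt}\Big).
\]
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1]{HKZ12}}]\label{lem:hkz}
Suppose that $\EE e^{c^\top\zeta}\le e^{\sigma^2\|c\|_2^2/2}$ for all $c$. Let $A$ be a matrix and $\Gamma=A^\top A$. With probability at least $1-e^{-t}$,
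\[
\|A\zeta\|_2^2\le\sigma^2\big(\operatorname{tr}\Gamma+2\sqrt{t\operatorname{tr}\Gamma^2}+2t\|\Gamma\|_{op}\big)\le\sigma^2\big(2\operatorname{tr}\Gamma+3t\|\Gamma\|_{op}\big).
\]
\end{lemma}

\section{Proofs in Section~\ref{sec:fixed}}\label{app:fixed}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Write $a,b,W$ for the scores of $g$. Expanding $L(g)-L(f^*)$ gives
\begin{equation}\label{eq:identity}
b=G+\|h\|_\cD^2-2\ip wh_\cD .
\end{equation}
The bounds $\psi_\pm(g)\le\Lambda$ say that $2|\ip wh_\cD|\le\frac12\|h\|_\cD^2+4\tau^2\Lambda/n$. Hence
\begin{equation}\label{eq:two}
\|h\|_\cD^2+2G\le2b+\frac{8\tau^2\Lambda}n,\qquad b\le G+\frac32\|h\|_\cD^2+\frac{4\tau^2\Lambda}n .
\end{equation}
Since $\rn^2\le2a+2\|h\|_\cD^2$ and $G\ge0$, we have $\Opt\le2a+2(\|h\|_\cD^2+2G)$. The first inequality of \eqref{eq:two} now gives \eqref{eq:d1}.

Since $\|h\|_\cD^2\le2a+2\rn^2$, the second inequality gives $b\le3\Opt+3a+4\tau^2\Lambda/n$. This proves \eqref{eq:d2}.

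Finally, $\psi_0(g)\le\Lambda$ and \eqref{eq:two} give
\[
\|h\|_\nu^2\le4\|h\|_\cD^2+16\tau^2\Lambda/n\le8b+48\tau^2\Lambda/n .
\]
As $8b\le4W$, this proves \eqref{eq:d3}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Condition on all covariates and on the extra randomness. Then $h$ is fixed, and Assumption~\ref{ass:noise} with $c_i=\pm h(x_i)/(2\tau^2)$ gives $\EE e^{\psi_\pm(g)}\le1$.

In random design, condition instead on $(x_i)_{i\in I}$ and the extra randomness. The variables $X_i=h(x_i)^2/(4\tau^2)$, $i\notin I$, are then i.i.d.\ in $[0,1]$, with mean $\|h\|_\nu^2/(4\tau^2)$. There are at least $n/2$ of them, so $\psi_0(g)\le\sum_{i\notin I}(\EE X_i/2-X_i)$. Lemma~\ref{lem:elem}(b) gives $\EE e^{\psi_0(g)}\le1$. The claim follows by bounding the maximum of the exponentials by their sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
The record of a round consists of its subset $\cS$, its pseudo-responses and the seed of $\Alg$. Together with $(x_i)_{i\in\cS}$, it determines the refit $g$. Given the data and $\fb$, let $Q$ be the law of the record. Let $P$ be its law when the pseudo-responses are $f^*(x_i)+\rho z_i$ instead.

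Under $P$, the refit meets the conditions of Lemma~\ref{lem:ref} for each value of $\cS$. Thus $\EE\,\EE_Pe^{\psi(g)}\le3$, where the outer expectation is over the data. By Markov's inequality, $\EE_Pe^{\psi(g)}\le3/\delta$ with probability at least $1-\delta$. Fix data for which this holds, and fix $\fb$.

The subset and the seed have the same law under $P$ and $Q$, and each index lies in $\cS$ with probability $m/n$. Therefore
\[
\kappa:=\KL(Q\|P)=\EE_\cS\sum_{i\in\cS}\frac{(\fb(x_i)-f^*(x_i))^2}{2\rho^2}=\frac{m\rn^2}{2\rho^2}=\frac{n\rn^2}{128\tau^2}.
\]
Let $A=\{\psi(g)>\ell+4\kappa\}$. Markov's inequality gives
\[
P(A)\le(3/\delta)e^{-\ell-4\kappa}=e^{-4(\kappa+\log2)},
\]
so $Q(A)\le1/4$ by Lemma~\ref{lem:elem}(a).

The $K$ records are conditionally independent with law $Q$. By Hoeffding's inequality, $A$ occurs in at least half of them with probability at most $e^{-K/8}\le\delta$. It remains to note that $4\kappa\tau^2/n=\rn^2/32$.
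\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Work on the event of Lemma~\ref{lem:change}, and call a round good if it satisfies the inequality there. Let $W_{\rm med}$ be the median score. More than half of the rounds are good, so there are good rounds $k,k'$ with $W(g_k)\le W_{\rm med}\le W(g_{k'})$.

Applying \eqref{eq:d1} to $g_k$ gives
\[
\Opt\le2W_{\rm med}+16\tau^2\ell/n+\rn^2/2 .
\]
Since $\rn^2\le\Opt$, we obtain $\Opt\le U_\cD$. Applying \eqref{eq:d2} to $g_{k'}$ gives
\[
W_{\rm med}\le\tfrac{25}4\Opt+7a(g_{k'})+8\tau^2\ell/n,
\]
which is the upper bound on $U_\cD$.

If only $G\ge-\eta$ is known, Lemma~\ref{lem:change} and \eqref{eq:two} still hold. They give $\rn^2\le2W_{\rm med}+4\eta+16\tau^2\ell/n+\rn^2/2$, so $\rn^2\le U_\cD+8\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
(a) Put $\Delta_i=\fb(x_i)-f^*(x_i)$ and $h_k=g_k-f^*$. The log likelihood ratio of the pseudo-responses on block $k$, with center $\fb$ against center $f^*$, is
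\[
R_k=\sum_{i\in\cS_k}\Big(\frac{\Delta_i^2}{2\rho^2}+\frac{\Delta_iz_i^k}{\rho}\Big).
\]
Let $X_k=\frac n{\tau^2}\big(\lambda\ip w{h_k}_\cD-\frac{\lambda^2}2\|h_k\|_\cD^2\big)$. Multiplication by $e^{-R_k}$ changes the center to $f^*$, after which $h_k$ is independent of $w$ given the covariates. Hence $\EE e^{X_k-R_k}\le1$ by Assumption~\ref{ass:noise}. By Jensen's and Markov's inequalities, $\frac1K\sum_k(X_k-R_k)\le\log(1/\delta)$ with probability at least $1-\delta$.

The blocks partition $[n]$. Given the data and $\fb$, the average $\frac1K\sum_kR_k$ is therefore Gaussian, with mean $n\rn^2/(2K\rho^2)$ and variance $n\rn^2/(K^2\rho^2)$. A Gaussian variable exceeds its mean by more than half its variance plus $\log(1/\delta)$ with probability at most $\delta$. Outside that event,
\[
\frac1K\sum_kR_k\le\frac{(K+1)n\rn^2}{2K^2\rho^2}+\log\frac1\delta=\frac{\lambda n\rn^2}{2\tau^2}+\log\frac1\delta .
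\]
Add the two bounds, multiply by $2\tau^2/(\lambda n)$, and use \eqref{eq:identity}. This gives
\[
G+\frac{1-\lambda}K\sum_k\|h_k\|_\cD^2\le\frac1K\sum_kb(g_k)+\rn^2+\frac{4\tau^2\log(1/\delta)}{\lambda n}.
\]
By convexity, $G=\rn^2+2\ip{y-\fb}{\fb-f^*}_\cD\ge\rn^2$. Also,
\[
\frac1K\sum_k\|h_k\|_\cD^2=\|\bar g-f^*\|_\cD^2+\frac1K\sum_k\|g_k-\bar g\|_\cD^2 .
\]
Thus $\|\bar g-f^*\|_\cD^2\le T$, and the triangle inequality proves (a).

(b) The hypotheses force $p\to\infty$, so $\rn^2=(1+o_\PP(1))\tau^2p/n$. The differences $g_k-\fb$ are independent centered Gaussian vectors, and $\|g_k-\fb\|_{\cS_k}^2$ has the law of $\rho^2\chi_p^2/m$. Since $\rho^2/m=(1+1/K)\tau^2/(\lambda n)$,
\[
\bar a:=\frac1K\sum_ka(g_k)=(1+o_\PP(1))\frac{\tau^2p}{\lambda n},\qquad
\EE\|\bar g-\fb\|_\cD^2=\frac{\EE\bar a}K=o\Big(\frac{\tau^2p}n\Big).
\]
The residual $y-\fb$ is orthogonal to the space, so $b(g_k)=a(g_k)$. Consequently
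\[
T=\frac{\lambda\bar a}{1-\lambda}+\|\bar g-\fb\|_\cD^2+O\Big(\frac{\tau^2}{\lambda n}\Big)=(1+o_\PP(1))\frac{\tau^2p}n ,
\]
and the same holds for $U_{\rm cvx}$.
\end{proof}

\section{Proofs in Section~\ref{sec:random}}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Use Lemma~\ref{lem:change} with the random-design $\psi$, and take a good round $k$ with $W(g_k)\le W_{\rm med}$. As before, $\rn^2\le U_\cD$. By \eqref{eq:d3},
\[
\|g_k-f^*\|_\nu^2\le4W_{\rm med}+\frac{48\tau^2\ell}n+\frac32\rn^2\le\frac52U_\cD+\frac{16\tau^2\ell}n .
\]
Hence $\cE(\fb)\le5U_\cD+32\tau^2\ell/n+2\bar w\|g_k-\fb\|_\mu^2$.

Now condition on everything except $\cP$. For each $j\le K$, the values of $(g_j-\fb)^2/(4\tau^2)$ at the probe points are i.i.d.\ in $[0,1]$. The first inequality of Lemma~\ref{lem:elem}(b), Markov's inequality and a union bound show that, with probability at least $1-\delta$,
\[
\|g_j-\fb\|_\mu^2\le2\|g_j-\fb\|_\cP^2+8\tau^2\log(K/\delta)/n'\qquad\text{for all }j\le K .
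\]
This proves $\cE(\fb)\le U$. The second inequality of Lemma~\ref{lem:elem}(b) gives \eqref{eq:probe} in the same way.
\end{proof}

\section{Proofs in Section~\ref{sec:rates}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Step 1: norms.} Let $\Sigma=\EE_\nu\,\Phi\otimes\Phi$ and $\Psi=(I+\Sigma)^{-1/2}\Phi$. For $h\in\cF-\cF$, let $\vartheta_h=(I+\Sigma)^{1/2}\theta_h$. Then $h=\ip{\vartheta_h}\Psi$, $\|\Psi\|^2\le N$, $\|\EE\,\Psi\otimes\Psi\|_{op}\le1$, and
\[
\|h\|_\nu^2\le\|\vartheta_h\|^2\le2\|h\|_\nu^2+r^2 .
\]
Each of $\cD,\cS_1,\dots,\cS_K$ is marginally an i.i.d.\ sample from $\nu$. Apply Lemma~\ref{lem:oli} to each with $t=1/4$. The total failure probability is at most $4n^2(K+1)e^{-m/(288N)}\le\delta$. Outside this event, each of these samples $A$ satisfies
\begin{equation}\label{eq:norms}
\big|\|h\|_A^2-\|h\|_\nu^2\big|\le\tfrac14\|\vartheta_h\|^2\qquad\text{for all }h\in\cF-\cF .
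\end{equation}
It follows that
\[
\|h\|_A^2\le\tfrac54\|\vartheta_h\|^2,\qquad \|h\|_\nu^2\le2\|h\|_A^2+r^2/2,\qquad \|\vartheta_h\|^2\le4\|h\|_A^2+2r^2 .
\]

\emph{Step 2: noise.} Let $\xi_0=\frac1n\sum_iw_i\Psi(x_i)$ and $\xi_k=\frac\rho m\sum_{i\in\cS_k}z_i^k\Psi(x_i)$. On the event of Step 1, each empirical second-moment operator of $\Psi$ has trace at most $N$ and norm at most $5/4$. Apply Lemma~\ref{lem:hkz} given the covariates and the subsets, with $t=\log((K+1)/\delta)\lesssim\ell$. Since $\rho^2/m=64\tau^2/n$, outside a further event of probability $\delta$ we have
\[
\max_{0\le k\le K}\|\xi_k\|^2\le64\tau^2(2N+4t)/n .
\]

\emph{Step 3: basic inequalities.} Let $h=g_k-\fb$. Because $\fb\in\cF$ and $g_k$ is an ERM, $\|h\|_{\cS_k}^2\le2\ip{\vartheta_h}{\xi_k}$. Hence $\|\vartheta_h\|^2\le8\|\vartheta_h\|\|\xi_k\|+2r^2$, and so
\[
\|\vartheta_h\|^2\le64\|\xi_k\|^2+4r^2 .
\]
By Step 1 this bounds both $\|g_k-\fb\|_\nu^2$ and $\|g_k-\fb\|_\cD^2$.

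The same argument applies to $h=\fb-f^*$ on $\cD$, and gives $\Opt=2\ip{\vartheta_h}{\xi_0}\le65\|\xi_0\|^2+4r^2$. Theorem~\ref{thm:fixed} now bounds $U_\cD$. Finally, Step 1 gives $\cE(\fb)\le2\rn^2+r^2/2\le2U_\cD+r^2/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fourier}]
Let $R=\lceil n^{1/(2v)}\rceil$ and $r_n^2=n^{-(1-d/(2v))}$. Then $R^{d-2v}\asymp R^d/n\asymp r_n^2$, and $R^d\log n=o(m)$. In both parts, $\cE(\fb)\le U$ is Theorem~\ref{thm:random}. By \eqref{eq:probe} and $\mu\le\nu/\underline w$, it remains to bound $U_\cD$ and $\max_k\|g_k-\fb\|_\nu^2$.

(a) We use weighted features in the spirit of \citet{KU21}. Put $\omega_j=\underline w\max\{1,|j|/R\}^v$ and
\[
\Phi(x)=\big(\omega_j^{-1/2}e^{-2\pi\mathrm ij\cdot x}\big)_{j\in\mathbb Z^d},\qquad\theta_h=\big(\omega_j^{1/2}\hat h(j)\big)_{j\in\mathbb Z^d},
\]
viewing complex $\ell^2$ as a real Hilbert space. Since $v>d$, each $h\in\cF-\cF$ equals its absolutely convergent Fourier series, so $h=\ip{\theta_h}\Phi$. Moreover,
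\[
\|\Phi(x)\|^2=\sum_j\omega_j^{-1}\lesssim R^d,\qquad
\|\theta_h\|^2\le\underline w\|h\|_\mu^2+4M_v^2R^{-v}\sum_{|j|>R}|j|^{-v}\le\|h\|_\nu^2+CR^{d-2v}.
\]
Theorem~\ref{thm:rate} therefore applies with $N\lesssim R^d$ and $r^2\lesssim r_n^2$.

(b) Real trigonometric polynomials of degree $R$ satisfy Assumption~\ref{ass:feature} with $N\lesssim R^d$ and $r=0$. By \eqref{eq:norms}, the norms $\|\cdot\|_\nu$, $\|\cdot\|_\cD$ and $\|\cdot\|_{\cS_k}$ are equivalent on this space.

Let $f_R$ be the Fourier partial sum of $f^*$, so that $\|f_R-f^*\|_\nu^2\lesssim r_n^2$. Let $\Pi_k$ be the least-squares projection on $\cS_k$. As $\delta$ and $K$ are fixed, Markov's inequality gives, with probability at least $1-\delta$ and for all $k$,
\[
\|f_R-f^*\|_\cD^2\lesssim r_n^2,\qquad\|\fb-f_R\|_{\cS_k}^2\lesssim\|\fb-f_R\|_\cD^2,\qquad\rho^2\|\Pi_kz^k\|_{\cS_k}^2\lesssim R^d/n .
\]
The unclipped refit equals $f_R+\Pi_k(\fb-f_R+\rho z^k)$. Its squared distance from $f^*$ is thus $\lesssim\rn^2+r_n^2$ in both $\|\cdot\|_\cD$ and $\|\cdot\|_\nu$, and clipping can only reduce this distance. Hence $a(g_k)\lesssim\rn^2+r_n^2$ and $\|g_k-\fb\|_\nu^2\lesssim\cE(\fb)+\rn^2+r_n^2$. Theorem~\ref{thm:fixed} completes the proof.
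\end{proof}

\section{Proofs in Section~\ref{sec:general}}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
(a) Condition on the $K$ seeds of $\Alg$. A \emph{code} is a list of $Km$ pairs, each made of an index in $[n]$ and one of the $4n+1$ possible rounded labels. There are at most $(5n^2)^{Km}$ codes.

A fixed code defines a median of $K$ refits, which depends on the data only through at most $Km$ specified covariates. By Lemma~\ref{lem:ref}, this median has $\psi>\Lambda$ with probability at most $3e^{-\Lambda}$. The output $g$ is the median of some code, so a union bound gives $\psi(g)\le\Lambda$ with probability at least $1-\delta$.

Now \eqref{eq:d1} gives $\Opt\le U_{\rm ad}$. In random design, \eqref{eq:d3} gives $\|g-f^*\|_\nu^2\le2U_{\rm ad}+16\Lambda/n$, and \eqref{eq:interval} follows from the triangle inequality.

(b) Condition on the data and $\fb$, and fix a $\gamma$-cover of size $e^{H(\gamma)}$. Consider round $k$, given the earlier rounds. Since $\fb\in\cF$, the sum of squared residuals of $g_k$ is at most $m/(4n)^2$. At every sampled index, therefore,
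\[
|g_k(x_i)-\fb(x_i)|\le(\sqrt m+1)/(4n)\le\gamma .
\]
For a cover element $c$, let $B_c=\{i:|c_i-\fb(x_i)|>2\gamma\}$. With probability at least $1-e^{H(\gamma)-\epsilon m}\ge1-\delta/K$, the sample meets every $B_c$ with $q_k(B_c)>\epsilon$.

Take $c$ within $\gamma$ of $g_k$. The sample misses $B_c$, so $q_k(B_c)\le\epsilon$. Outside $B_c$ we have $e_i\le3\gamma$. Thus, with probability at least $1-\delta$, we have $\gamma_k\le3\gamma$ in every round.

Each round multiplies a fraction at most $\epsilon$ of the total weight by $1/\epsilon$. The final total is therefore at most $2^Kn$. If $|g(x_i)-\fb(x_i)|>3\gamma$, then $e_i>3\gamma\ge\gamma_k$ in at least $K/2$ rounds, and the final weight of $i$ is at least $\epsilon^{-K/2}$. The fraction of such indices is at most $(4\epsilon)^{K/2}$. Hence
\[
a(g)\le9\gamma^2+4(4\epsilon)^{K/2}.
\]
On the event of (a), \eqref{eq:d2} gives $U_{\rm ad}\le12\Opt+14a(g)+32\Lambda/n$, which proves (b).
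\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We couple an exact instance with an overfitted one so that the procedure rarely sees a difference.

\emph{Construction for (a)--(c).} Let $J=1$ in (a) and (b), and $J=K$ in (c). In (a), use $s=m$ and $q=1$ in place of the stated values. Draw $\sigma$ uniformly from $\{\pm1\}^n$. Independently, draw sets $[n]=A_0\supset A_1\supset\dots\supset A_J$, where each element of $A_{j-1}$ is kept in $A_j$ independently with probability $q$. For $1\le j\le J$, define
\begin{align*}
\cC_j&=\{f\in\{0,\pm\gamma\}^n: f=\gamma\sigma\text{ off }A_j,\ f\text{ has at most $s$ nonzero values on }A_j\},\\
\cF_0&=\cC_1\cup\dots\cup\cC_J\cup\{\gamma\sigma\},\\
\cF_1&=\cC_1\cup\dots\cup\cC_J\cup\{f\in\{0,\pm\gamma\}^n:f=\gamma\sigma\text{ off }A_J\}.
\end{align*}
Then $|\cF_0|\le1+J(2n+1)^s$. List each class in the order displayed, lexicographically within each part. Let $\Alg$ return the first least-squares minimizer in the list.

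Instance 0 has class $\cF_0$, regression function $\gamma\sigma$ and no noise. Instance 1 has class $\cF_1$, regression function $\gamma\sigma\mathbf 1_{A_J^c}$ and noise $\gamma\sigma\mathbf 1_{A_J}$. In both, $y=\gamma\sigma$ and the unique ERM is $\fb=\gamma\sigma$. Instance 0 is exact, while instance 1 has $\cE_\cD(\fb)=\gamma^2|A_J|/n$.

Condition on the sets and on $\sigma$ outside $A_J$. This fixes the class, the algorithm and the regression function of instance 1, and leaves its noises independent and centered. Validity therefore gives
\begin{equation}\label{eq:valid}
\PP(\widetilde U\ge\gamma^2|A_J|/n)\ge1-\delta\qquad\text{on instance 1.}
\end{equation}

\emph{Indistinguishability.} Suppose that the covariate set $S$ of a call satisfies $|S\cap A_j|\le s$. Every function listed after $\cC_j$, in either class, equals $\gamma\sigma$ off $A_j$. Setting it to zero on $A_j\setminus S$ yields a member of $\cC_j$ with the same values on $S$. In both instances, the answer to the call is thus the first minimizer in $\cC_1\cup\dots\cup\cC_j$. This answer is determined by the call, $\sigma$ and $A_1,\dots,A_j$.

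Consider an auxiliary run in which call $t$ is answered by the first minimizer in $\cC_1\cup\dots\cup\cC_{j(t)}$, where $j(t)=\min\{t,J\}$. Let $S_t$ be the covariate set of that call. If $|S_t\cap A_{j(t)}|\le s$ for all $t$, then by induction both real runs coincide with the auxiliary run.

In (a), this condition always holds. In (b), $S_t$ is independent of $A_1$. In (c), $S_t$ is determined by $\sigma$, $A_1,\dots,A_{t-1}$ and the randomness of the procedure. In the last two cases $|S_t\cap A_{j(t)}|$ is stochastically dominated by $\mathrm{Bin}(m,q)$. By Lemma~\ref{lem:elem}(c), the condition fails with probability at most $K2^{-s}$.

In (a) we have $|A_J|=n$. In (b) and (c), $|A_J|\sim\mathrm{Bin}(n,q^J)$, so $|A_J|\ge nq^J/2$ except with probability $e^{-nq^J/8}$. Together with \eqref{eq:valid}, this proves each bound for instance 0 on average over $\sigma$ and the sets. It therefore holds for some fixed choice of them.

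\emph{Proof of (d).} Let $A$ contain each point of $[M]$ independently with probability $q$. Put
\[
\cF_0=\{\gamma\mathbf 1_B:|B|\le s\},\qquad\cF_1=\cF_0\cup\{\gamma\mathbf 1_B:B\subset A\}.
\]
Both instances have $f^*=0$ and no noise. List $\cF_0$ first, starting with the zero function, and let $\Alg$ return the first minimizer. The one exception is in instance 1: given $n$ points with zero labels, $\Alg$ returns $\gamma\mathbf 1_{A\setminus\{x_1,\dots,x_n\}}$, which is also a minimizer.

Instance 0 is exact, and the run on it is independent of $A$. In both instances $\fb$ vanishes at the training covariates. A call with at most $s$ distinct covariates in $A$ receives the same answer in both. The two runs therefore agree except with probability $K2^{-s}$.

Finally, $|A|\ge qM/2$ except with probability $e^{-qM/8}\le e^{-n/2}$. In that case instance 1 has $\cE(\fb)\ge\gamma^2(qM/2-n)/M\ge\gamma^2q/4$. Validity on instance 1, for each fixed $A$, gives the claim.
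\end{proof}

\end{document}
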